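# Optimal Sequential Identification of Sparse Segments of Unknown Length in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by multistage designs for copy number variation analysis, we study the identification of sparse positive segments among $n$ sites with standard Gaussian noise, when earlier measurements may guide later ones. Suppose there are at most $q$ segments, at least $L$ apart, with lengths below $L$ that range over $K$ dyadic scales, and that $qL\le n^{1-c}$ for some $c>0$. With $(1+o(1))n$ measurements in a fixed number $r\ge2$ of rounds, we show that the sharp threshold for the mean times the square root of the length is

$$\sqrt{2\log q}+\sqrt{2\log K+2\log^{(r)}n},$$

whenever this quantity diverges. Here $\log^{(r)}$ is the $r$-fold iterated logarithm, and that term is absent if rounds are unlimited. We also characterize, to first order, all attainable length-dependent thresholds. For sufficiently sparse, long and strong segments in a fixed data set, we find the sharp, sublinear number of entries that must be read. Finally, for one axis-parallel box in dimension $d\ge2$ with sides below $L$, where $L\to\infty$ and $\log L=o(\log n)$, the threshold with unlimited rounds is $\sqrt{2(d-1)\log\log L}$. Thus the plane has the same threshold as the line.

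**Keywords:** Adaptive sampling; likelihood ratio selection; multistage design; iterated logarithm; DNA copy number

## 1 INTRODUCTION

Copy number variants (CNVs) are rare deleted or duplicated stretches of DNA. They vary widely in length and appear as shifts in the mean of a long noisy sequence. Jeng, Cai and Li (2010) determined how strong such a segment must be if each of the $n$ sites is measured once. For very sparse segments, an interval $I$ with mean $\mu$ becomes identifiable at $\mu\sqrt{|I|}=\sqrt{2\log n}$, and their likelihood ratio selection (LRS) procedure attains this threshold.

A study need not end after one pass. Promising regions can be measured again on targeted arrays (Conrad et al. 2010), and some sequencers can redirect their effort during a run (Payne et al. 2021). We therefore ask how the number, lengths and intensities of the segments limit identification under the best possible design.

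Let the mean at site $i$ be

$$\theta_i=\sum_j\mu_j1_{\{i\in I_j\}},\qquad 1\le i\le n,\tag{1}$$

where the disjoint intervals $I_j$ and the means $\mu_j>0$ are unknown. Measuring site $i$ returns $\theta_i$ plus independent $N(0,1)$ noise, and sites may be measured repeatedly. An *$r$-round procedure* chooses the measurements of each round using the earlier rounds and auxiliary randomization. We write $r=\infty$ when rounds are unlimited. A procedure has *coverage* $\gamma=\gamma_n$ if it never takes more than $m=(1+o(1))\gamma n$ measurements. The *strength* of $I_j$ is $\mu_j\sqrt{\gamma|I_j|}$.

Sequential measurement is known to remove the factor $\log n$. Haupt, Castro and Nowak (2011) showed this for unstructured signals. For exact recovery of $q$ isolated sites, Malloy and Nowak (2014) obtained the threshold $\sqrt{2\log q}$, sharp among coordinate-wise procedures, and Castro (2014) gave lower bounds for general designs. Castro and Tánczos (2015) treated intervals of a known length, up to constant factors. Iterated logarithms arising from limited rounds appear, also up to constants, in the best-arm problem of Agarwal et al. (2017). Graf and Thuot (2026) study change points with unknown spacings. Their detection step divides the budget among scales and pays logarithmic factors.

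We determine the sharp threshold when the lengths are unknown. For one signal with $\gamma=1$, $L\to\infty$ and $\log L=o(\log n)$, the results compare as follows.

| Signal | Design | Critical value of $\mu^2\lvert I\rvert$ |
|---|---|---|
| Segment shorter than $L$ | each site once | $2\log n$ (Jeng et al. 2010) |
| Segment shorter than $L$ | $r\ge2$ rounds | $2\log\log L+2\log^{(r)}n$ |
| Segment shorter than $L$ | unlimited rounds | $2\log\log L$ |
| Box with sides below $L$, $d\ge2$ | unlimited rounds | $2(d-1)\log\log L$ |
| Any set of fewer than $L$ sites | unlimited rounds | at least of order $\log L$ |

In one pass the threshold depends on $n$ and not on the window size $L$. With unlimited rounds these roles are reversed. To our knowledge, the sharp dependence on the range of lengths, its interaction with $q$ and $r$, and the result for boxes are new. The lower bounds hold for all designs with the stated coverage and number of rounds.

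Section 2 describes the procedure and Section 3 establishes its optimality. Section 4 treats fixed data sets and boxes, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 SEQUENTIAL LIKELIHOOD RATIO SELECTION

An interval lies in *octave* $k$ if its length is in $[2^k,2^{k+1})$. Let $\mathcal K$ be a set of $K$ octaves contained in $[\ell,L)$, where $\ell$ and $L$ are positive integers. Let $\Theta$ consist of the configurations (1) with at most $q$ segments, each in an octave of $\mathcal K$, and with at least $L$ null sites between any two. All these quantities may depend on $n$. We assume

$$qL\le n^{1-c}\quad\text{for a fixed }c>0,\tag{2}$$

$$\gamma\text{ is a positive integer, or }\gamma\ell\to\infty.\tag{3}$$

Condition (3) only controls rounding. Fix $r\in\{2,3,\dots,\infty\}$, and put $h_r=\log^{(r)}n$ for finite $r$ and $h_\infty=0$.

The procedure uses a sequence $\omega\to\infty$ with $\omega\le\log n$, and a *ranking* of the octaves, that is, a bijection $\pi:\mathcal K\to\{1,\dots,K\}$. As in Arias-Castro, Donoho and Huo (2005), we thin the candidates. Let $\mathbb J_k$ contain the intervals $(a,a']$ with $2^{k-1}\le a'-a<2^{k+1}$ whose endpoints are multiples of $\max(1,\lfloor2^k/\omega\rfloor)$. An interval in two families counts as two candidates. Define

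$$t_k=\sqrt{2(1+1/\omega)\log\pi(k)+2h_r+4\omega},$$

$$c_1=1,\qquad c_{u+1}=\min\{c_*,\lceil e^{c_u(h_r+\omega)}\rceil\},\qquad c_*=\lceil\log n\rceil .$$

Let $U$ be the first index with $c_U=c_*$. The sequential LRS (SLRS) runs as follows.

**Step 1:** Make all candidates active and set $u=1$.

**Step 2:** Measure each site $i$ covered by an active candidate $\lfloor c_u\gamma i\rfloor-\lfloor c_u\gamma(i-1)\rfloor$ times. For active $J$, let $X_u(J)$ be the sum of this round's measurements in $J$, divided by the square root of their number.

**Step 3:** If $u<U$, deactivate every $J\in\mathbb J_k$ with $X_u(J)\le\sqrt{c_u}\,t_k$, increase $u$ by one and return to Step 2.

**Step 4:** Apply LRS to the active candidates with $X_U(J)>\sqrt{2\log(nL)}$. That is, repeatedly report the candidate with the largest statistic and remove all those that meet it.

If the measurements after round 1 are about to exceed $\gamma n/\omega$, the procedure stops and reports nothing. It therefore has coverage $\gamma$. It uses neither $q$ nor the means. For $\gamma=1$ it consists of one ordinary pass and $o(n)$ further measurements.

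## 3 ASYMPTOTIC OPTIMALITY OF SLRS

Procedures report intervals of length at most $L$. We use the dissimilarity $D(\hat I,I)=1-|\hat I\cap I|/\sqrt{|\hat I||I|}$ of Jeng et al. (2010). A *boundary* is a family $b=(b_k)_{k\in\mathcal K}$ of positive numbers. A segment in octave $k$ is *above* $b$ if its strength is at least $b_k$.

**Definition 1.** A run *succeeds* for $b$, at accuracy $\delta<1$, if every reported interval meets a true segment, and every segment $I$ above $b$ has a reported $\hat I$ with $D(\hat I,I)\le\delta$.

**Definition 2.** A procedure is *consistent* for $b$ if $\inf_{\theta\in\Theta}P_\theta(\text{success})\to1$ at some accuracy $\delta_n\to0$. The boundary is *attainable* if some $r$-round procedure with coverage $\gamma$ is consistent for it.

Unlike Jeng et al. (2010), we exclude false reports also when signals are present. Otherwise a procedure that detected one segment could simply report every interval. Put

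$$\rho_r(\kappa)=\sqrt{2\log q}+\sqrt{2\log\kappa+2h_r}.$$

### 3.1 Optimality with a common threshold

**Theorem 1.** *Assume (2) and (3). For every fixed $\epsilon>0$, SLRS is consistent for*

$$b_k=(1+\epsilon)\{\rho_r(\pi(k))+\omega\}.$$

*For large $n$ it uses at most $r$ rounds.*

When $r=\infty$ the $c_u$ grow as a tower of exponentials, so only $O(\log^*n)$ rounds are used. The next theorem shows that no other design lowers the threshold.

**Theorem 2.** *Assume (2) and $\rho=\rho_r(K)\to\infty$, and fix $0<\beta<1$. For the constant boundary $\sqrt\beta\,\rho$ and any accuracies $\delta_n<1$, every $r$-round procedure with coverage $\gamma$ satisfies*

$$\limsup_{n\to\infty}\ \inf_{\theta\in\Theta}P_\theta(\text{success})\le\beta .$$

**Corollary 3.1.** *Assume (2), (3) and $\rho=\rho_r(K)\to\infty$. For $0<\epsilon<1$, the constant boundary $(1+\epsilon)\rho$ is attainable and $(1-\epsilon)\rho$ is not. If also $q=1$ and $\gamma\ell\to\infty$, the bound $\beta$ in Theorem 2 cannot be lowered.*

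The term $\log K$ has a simple origin. A measurement serves all scales at once, but a site can be abandoned only when the intervals containing it at all $K$ scales look null. The follow-up can cover a fraction of about $e^{-h_r}$ of the sites. So the first round must work at a level of about $e^{-h_r}/K$.

For example, let $q=1$ and allow all octaves below $L=\lfloor n^a\rfloor$, where $0<a<1$. The threshold is $\sqrt{4\log\log n}$ with two rounds and $\sqrt{2\log\log n}$ with three. Further rounds give no first-order gain.

### 3.2 Optimality with length-dependent thresholds

One may favor some lengths at the expense of others. The next result describes all such trade-offs. Let $b_{(1)}\le\dots\le b_{(K)}$ be the ordered values of a boundary.

**Corollary 3.2.** *Assume (2) and (3). The boundary $(1+\epsilon)b$ is attainable for every $\epsilon>0$ if and only if*

$$b_{(1)}\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\ \max_{\kappa\le K}\frac{\rho_r(\kappa)}{b_{(\kappa)}}\le1 .$$

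*In that case SLRS attains it, with the octaves ranked by $b$.*

Thus the ranking is, to first order, the only choice a designer has. Take $q=1$, $\gamma=1$ and $r=\infty$, and rank the octaves by length. Then a segment is identified once

$$\mu\sqrt{|I|}\ge(1+\epsilon)\left\{\sqrt{2\log(1+\log_2|I|)}+\omega\right\},$$

where $\omega\to\infty$ arbitrarily slowly.

### 3.3 Comparison with unstructured signals

If an unstructured signal occupies a known number $s$ of sites, sequential detection with coverage one requires only $\mu^2s\to\infty$ (Castro 2014). When $s$ is unknown, the lack of structure is costly.

**Lemma 3.1.** *Let $\gamma=1$, $L=2^K\to\infty$, $L=o(\sqrt n)$ and $0<S^2=o(K)$. Test $\theta=0$ against all vectors with $s<L$ entries equal to some $\mu>0$, the others zero, and $\mu^2s\ge S^2$. For every sequential test, the sum of the type I error and the worst type II error is at least $1-o(1)$.*

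Segment structure therefore reduces the price of an unknown size from at least order $K$ to $2\log K$.

## 4 APPLICATIONS

### 4.1 Identification from a vanishing fraction of the data

Return to a fixed data set $X_i=\theta_i+Z_i$, $1\le i\le n$, with independent standard normal $Z_i$. No site can be remeasured, but an algorithm may choose which entries to read, in $r$ rounds.

**Theorem 3.** *Suppose $\log(qL)=o(\log n)$ and $\rho=\rho_r(K)\to\infty$. Let $\mathcal E\ge(2+c)\log n$ be given, with $c>0$ fixed, and suppose $\ell\rho^2/\mathcal E\to\infty$. Fix $0<\epsilon<1$. To identify consistently all segments with $\mu_j^2|I_j|\ge\mathcal E$, it suffices to read $(1+\epsilon)n\rho^2/\mathcal E$ entries. No algorithm that reads at most $(1-\epsilon)n\rho^2/\mathcal E$ entries can do so.*

For example, take $q=1$, $r=\infty$ and all octaves between $\log n$ and $L\ge(\log n)^2$. At $\mathcal E=(2+c)\log n$, the fraction of the data needed is asymptotic to

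$$\frac{2}{2+c}\cdot\frac{\log\log L}{\log n}.$$

So the full-data threshold can be approached arbitrarily closely while almost all the data remain unread.

### 4.2 Identification of boxes in images

Let the $n$ sites form a cube in $\mathbb Z^d$ whose side is a multiple of $L=2^K$. The signal is at most one axis-parallel box, with unknown sides in $[1,L)$. Definitions 1 and 2 carry over, with reported boxes having sides at most $L$.

Each site lies in $K^d$ dyadic boxes, which suggests a squared threshold of $2d\log K$. The correct value is smaller.

**Theorem 4.** *Fix $d\ge2$. Let $\gamma=1$, $r=\infty$, $K\to\infty$ and $K=o(\log n)$, and put $\rho=\sqrt{2(d-1)\log K}$.*

*(a) For every $\epsilon>0$ the boundary $(1+\epsilon)\rho$ is attainable. A box above it is recovered exactly with probability tending to one.*

*(b) For $0<\beta<1$ and the boundary $\sqrt\beta\,\rho$, the worst-case success probability of every procedure is at most $\beta+o(1)$.*

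Boxes of equal volume and different proportions cross each other. The first-round survivors can therefore be linked into chains of about $K/\log K$ boxes with a common site. Remeasuring that site tests the whole chain. Part (b) shows that no design saves a higher power of $K$.

## 5 DISCUSSION

The sequential threshold separates three costs. The term $\log q$ pays for missing no segment, $\log K$ for not knowing the lengths, and $\log^{(r)}n$ for limited feedback. On the line, repeated thresholding followed by LRS is optimal. For boxes, our optimal procedure also exploits the way the survivors intersect.

The results are first-order asymptotics for independent Gaussian noise with known baseline and variance. Iterated logarithms are small at genomic sample sizes, so the constants in SLRS would need calibration before practical use. We have not studied this numerically. Other open cases are several boxes, boxes with limited rounds, and thin objects of unknown orientation.

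## APPENDIX: PROOFS

Throughout, $n$ is large, $Z$ is standard normal, $\Phi$ is its distribution function and $\bar\Phi=1-\Phi$.

### Proof of Theorem 1

Until the cap $c_*$ is reached, $c_2\ge e^{h_r}$ and $c_{u+1}\ge e^{c_u}$. Hence $U\le r$, and $c_u\ge u$ for $u\le U$.

Imagine that each round's measurements are generated at all sites. Then $X_u(J)$ is defined for every candidate and is normal with variance one. We will not use independence between rounds. By (3), the number of round-$u$ measurements in any interval $J$ is $c_u\gamma|J|+o(\gamma\ell)$, uniformly.

Each site lies in at most $25\omega^2$ members of $\mathbb J_k$. Each segment $I$ in octave $k$ contains some $J_I\in\mathbb J_k$ with $|J_I|\ge(1-2/\omega)|I|$.

*Budget.* A candidate $J\in\mathbb J_k$ that meets no segment passes round $u$ with probability at most

$$e^{-c_ut_k^2/2}\le\pi(k)^{-1-1/\omega}e^{-c_u(h_r+2\omega)}.$$

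It then needs at most $2c_{u+1}\gamma|J|\le4e^{c_u(h_r+\omega)}\gamma|J|$ measurements in the next round. Since $\sum_k\pi(k)^{-1-1/\omega}\le1+\omega$, the expected follow-up cost of these candidates is $O(\omega^3e^{-\omega}\gamma n)$. The candidates that meet a segment cost $O(\gamma qL\log^2n)$ in total. By (2) and Markov's inequality, the limit $\gamma n/\omega$ is reached with probability $o(1)$.

*Survival.* Let $I$ have strength $S\ge b_k$. Then $EX_u(J_I)=(1-o(1))\sqrt{c_u}S$, which exceeds $\sqrt{c_u}t_k$ by at least $\sqrt{c_u}(\sqrt{2\log q}+\omega/2)$. So the probability that any such $J_I$ is deactivated is at most $\sum_{u\ge1}e^{-u\omega^2/8}=o(1)$.

*Selection.* Put $t_*=\sqrt{2\log(nL)}$. Since $nL\bar\Phi(t_*)\to0$, with probability tending to one every reported interval meets a segment. At most $2qL^2$ intervals of length at most $L$ meet a segment. With probability tending to one, all candidates among them satisfy

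$$|X_U(J)-EX_U(J)|\le\xi:=\sqrt{2\log(qL^2\log n)}.$$

Put $S_*=\sqrt{c_*}S\ge\omega\sqrt{\log n}$. Uniformly over segments above the boundary,

$$\xi=o(S_*)\qquad\text{and}\qquad\liminf S_*/t_*>1.\tag{4}$$

Thus $X_U(J_I)\ge(1-o(1))S_*>t_*$. Step 4 therefore reports some $\hat I$ that meets $J_I$ and has $X_U(\hat I)\ge X_U(J_I)$. This $\hat I$ meets no other segment, so

$$(1-o(1))S_*\le X_U(\hat I)\le S_*\{1-D(\hat I,I)+o(1)\}+\xi .$$

Hence $D(\hat I,I)=o(1)$ uniformly. ∎

### Proof of Theorem 2

Averaging over separated scales is familiar from adaptive testing (Spokoiny 1996), and the final step is a form of round elimination (compare Agarwal et al. 2017). We combine them with a covering bound for the design and a reduction to segments whose first measurements are misleading.

Put $S^2=\beta\rho^2$ and $t=\beta_1\rho^2$, where $\beta<\beta_1<1$. It suffices to prove the bound $S^2/t+o(1)$ and then let $\beta_1\to1$. We pass to subsequences freely.

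*Step 1: constants.* Let $H=e^{h_r}$. We may assume that one of the following holds for all $n$:

- Case A: $H<\rho^6$. Put $\chi=1/\rho$.
- Case B: $H\ge\rho^6$, so that $r$ is finite. Put $\chi=H/\rho^4$.

Let $w=\lceil3\log_2\rho\rceil$. Choose $M=\lceil K/w\rceil$ octaves $k_1<\dots<k_M$ in $\mathcal K$ at least $w$ apart. Define $a$ by $\Phi(a)/\bar\Phi(a)=\chi M$.

The solution of $\Phi(a)/\bar\Phi(a)=e^y$ is $\operatorname{sgn}(y)\sqrt{2|y|}+O(1)$, and $\log(\chi M)=\log K+h_r+O(\log\rho)$. Therefore $a=\sqrt{2\log K+2h_r}+o(\rho)$, and

$$\sqrt t-a=\sqrt{2\log q}-(1-\sqrt{\beta_1}+o(1))\rho.\tag{5}$$

Define

$$\psi(z)=\min\{1,e^{\sqrt t(a-z)}\},\qquad p=E\psi(\sqrt t+Z),\qquad g(z)=e^{\sqrt tz-t/2}\psi(z)/p .$$

Then $Eg(Z)=1$, and $g$ equals its maximum on $[a,\infty)$. Hence

$$\sup g\le1/\bar\Phi(a)=1+\chi M.\tag{6}$$

Also $p\ge\Phi(a-\sqrt t)$. We may assume that $q$ is bounded or tends to infinity. If $q$ is bounded, (5) gives $p\to1$. If $q\to\infty$, then $\rho\ge\sqrt{2\log q}$ and (5) give $\sqrt t-a\le\beta_1^{1/4}\sqrt{2\log q}$, so $qp\to\infty$.

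*Step 2: the prior.* Let $\Delta$ be a power of two in $[L\log n,2L\log n)$. Take $\nu=\lfloor n/(\Delta+L)\rfloor$ blocks of length $\Delta$, separated by $L$ sites. Then $\nu\Delta\sim n$ and $q/\nu=O(n^{-c}\log n)$.

For a site $x$ in a block, let $I_j(x)$ be the dyadic subinterval of that block which has length $2^{k_j}$ and contains $x$. To *plant* in the block, draw $x$ and $j\le M$ uniformly, and put mean $\mu_j=S/\sqrt{\gamma2^{k_j}}$ on $I_j(x)$.

If $q$ is bounded, plant in one uniformly chosen block. If $q\to\infty$, plant independently in each block with probability $q/(2\nu)$. The configuration lies in $\Theta$ with probability tending to one, and we count the other configurations as failures. It suffices to bound the success probability under this prior.

Given $x$, generate the measurements as follows. Let $W_1,\dots,W_M$ be independent Brownian motions, and put $I_0(x)=\emptyset$. The $v$th measurement taken in $I_i(x)\setminus I_{i-1}(x)$ is $W_i(v)-W_i(v-1)$. Planting at scale $j$ gives drift $\mu_j$ to $W_1,\dots,W_j$. Put

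$$z_i=\mu_iW_i(t/\mu_i^2)/\sqrt t .$$

Using an extra coin, call the planted segment *hidden* with probability $\psi(z_j)$. As $z_j\sim N(\sqrt t,1)$, this has probability $p$ for every $x$ and $j$, independently across planted blocks. By Step 1, the number $V$ of hidden segments satisfies $E|V/EV-1|\to0$.

Let $F_B$ be the event that some report meets block $B$ and that the reports together meet at most $q$ blocks. Success implies $F_B$ for every planted $B$, and always $\sum_B1_{F_B}\le q$. Thus

$$P(\text{success})\le\frac{E[V1_{\rm success}]}{EV}+o(1)\le\frac1\nu\sum_BP(F_B\mid B\text{ has a hidden segment})+o(1).\tag{7}$$

*Step 3: an empty block.* Define a law $Q$ as follows. Choose $B$ and $x\in B$ uniformly, give the other blocks their conditional law given that $B$ is planted, and leave $B$ empty. Define $Q_j$ in the same way, except that $I_j(x)$ is planted and conditioned to be hidden. With $F=F_B$ and $\bar Q=M^{-1}\sum_jQ_j$, the average in (7) equals $\bar Q(F)$.

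Under $Q$ and given $B$, the record of the experiment is independent of $x$. For the first prior its law is the global null. For the second it is the prior law conditioned on $B$ being empty, which is at most $(1-q/2\nu)^{-1}$ times the prior law. In both cases, nonnegative functions $f_B$ of the record with $\sum_Bf_B\le C$ satisfy $E_Qf_B\le(1+o(1))C/\nu$.

Let $N(I)$ count the measurements in $I$, and put $\tau=\max_j\mu_j^2N(I_j(x))$. Let $\tau_u$ be the same quantity after $u$ rounds. For a fixed record, the sites $x\in B$ with $\tau>y$ form a union of dyadic intervals $I$ with $|I|<S^2N(I)/(\gamma y)$. The maximal such intervals are disjoint, so there are at most $S^2N(B)/(\gamma y)$ such sites. Consequently, uniformly in $y>0$,

$$Q(\tau>y)\le(1+o(1))S^2/y,\qquad Q(F)\le n^{-c/2}.\tag{8}$$

*Step 4: change of measure.* Let $\mathcal F_y$ be generated by the paths $W_i$ on $[0,y/\mu_i^2]$ for $i\le M$, together with $B$, $x$, the procedure's randomization and all potential measurements outside $I_M(x)$. From this information the procedure can be simulated until it requests a measurement that would make $\tau$ exceed $y$. So $\mathcal F_y$ contains the events

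$$\{\tau>y\},\qquad F\cap\{\tau\le y\},\qquad\{\tau_u\le y,\ \tau_{u+1}>y'\}.$$

For $y\ge t$, the density of $Q_j$ with respect to $Q$ on $\mathcal F_y$ is $g(z_j)R_{j,y}$. Here $R_{j,y}$ is the Gaussian likelihood ratio of $W_1,\dots,W_{j-1}$ and of the increments of $W_j$ after time $t/\mu_j^2$. Under $Q$ it is independent of $z_j$, and

$$E_QR_{j,y}^2=\exp\Big\{y-t+y\sum_{i<j}2^{k_i-k_j}\Big\}\le\exp\{y-t+2y\rho^{-3}\}.$$

At $y=t$ this gives $E_Q|R_{j,t}-1|=o(1)$, uniformly in $j$. Under $Q$ the $z_j$ are independent standard normal, so by (6) the variance of $M^{-1}\sum_jg(z_j)$ is at most $\chi$. The Cauchy–Schwarz inequality gives

$$\bar Q(A)\le Q(A)+\sqrt{\chi Q(A)}+o(1),\qquad A\in\mathcal F_t.\tag{9}$$

Since $\log(1+\chi M)=O(\rho^2)$, it also gives

$$\bar Q(A)\le e^{3y/2}\sqrt{Q(A)},\qquad A\in\mathcal F_y,\quad y\ge\rho^5.\tag{10}$$

*Step 5: conclusion.* In Case A, apply (9) to $F\cup\{\tau>t\}$. As $\chi\to0$, (8) yields $\bar Q(F)\le S^2/t+o(1)$.

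In Case B, put $y_1=t$, $y_2=H/\rho\ge\rho^5$, and $y_{u+1}=e^{4y_u}$ for $u\ge2$. Since $y_2=o(\log^{(r-1)}n)$, induction gives $y_r=o(\log n)$. Now

$$F\subset\{\tau_1>t\}\cup\bigcup_{u<r}\{\tau_u\le y_u,\ \tau_{u+1}>y_{u+1}\}\cup(F\cap\{\tau\le y_r\}).$$

We bound the $\bar Q$-probability of each piece, using (8).

- The first round is chosen without data. So the first event has the same probability as under $Q$, which is at most $S^2/t+o(1)$.
- The event with $u=1$ has $Q$-probability at most $2\rho^3/H$. Its $\bar Q$-probability is $o(1)$ by (9).
- For $2\le u<r$, (10) gives the bound $2\rho e^{-y_u/2}=o(1)$.
- For the last event, (10) gives $e^{3y_r/2}n^{-c/4}=o(1)$.

Together with (7), this proves the theorem. ∎

### Proofs of Corollaries 3.1 and 3.2

The threshold in Corollary 3.1 follows from Theorems 1 and 2, with $\omega=\sqrt\rho$.

For its last assertion, fix $0<\beta'<\beta$. Run SLRS with $\gamma/\beta'$ in place of $\gamma$, but activate only the candidates whose first site lies in a uniformly random cyclic arc of $\lceil\beta'n\rceil$ sites. This takes at most $(1+o(1))\gamma n$ measurements. The strength relative to the new coverage is at least $\sqrt{\beta/\beta'}\rho$, and $J_I$ is activated with probability at least $\beta'$. The proof of Theorem 1 then gives success probability at least $\beta'-o(1)$.

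Sufficiency in Corollary 3.2 follows from Theorem 1 with $\omega=\min(\sqrt{b_{(1)}},\log n)$.

For necessity, suppose first that some $b_k$ stays bounded along a subsequence. Among $\lfloor n2^{-k}\rfloor$ disjoint intervals of length $2^k$, one receives at most $(1+o(1))\gamma2^k$ measurements in expectation under the null. Put a segment of strength $2b_k$ there. The Kullback–Leibler divergence from the null to this alternative is bounded. So the probability of reporting nothing cannot tend to one under the null and to zero under the alternative.

Next suppose $b_{(1)}\to\infty$ but $\rho_r(\kappa)\ge(1+2\epsilon)b_{(\kappa)}$ along a subsequence, for some $\kappa=\kappa_n$. Theorem 2, applied to the $\kappa$ octaves with the smallest $b_k$, shows that $(1+\epsilon)b$ is not attainable. ∎

### Proof of Lemma 3.1

Represent the measurements at site $i$ as increments of a Brownian motion $W_i$ with drift $\theta_i$. Let $T_i$ be their number and $W_i^*=\max_{v\le T_i}W_i(v)$. Under the null, Doob's inequality gives $\sum_iE_0(W_i^*)^2\le4m$.

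For $K/2\le k\le K-2$, put $\mu_k^2=2S^22^{-k}$ and $V_k=\#\{i:W_i^*\ge1/\mu_k\}$. Summing a geometric series gives $\sum_k2^kV_k\le4S^2\sum_i(W_i^*)^2$. So for some $k$, with $p=2^k/n$, we have $pE_0V_k=O(S^2/K)=o(1)$.

Give each site mean $\mu_k$ independently with probability $p$. This lies in the alternative with probability tending to one. Let $P'$ be the modified law in which a site's drift is switched off when $W_i$ first reaches $1/\mu_k$.

The likelihood ratio of one modified signal path on $[0,m]$ is at most $e$. Hence the paths satisfy $\chi^2(P',P_0)\le(1+ep^2)^n-1\to0$. Moreover, given the paths, each site is a signal with probability at most $3p$. The test therefore encounters a switch-off with probability at most

$$E'\min(1,3pV_k)\le3pE_0V_k+o(1)=o(1).$$

Otherwise the original and modified models produce the same record. The law of the record is thus within $o(1)$ of its null law in total variation. ∎

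### Proof of Theorem 3

A reading algorithm is a procedure that never repeats a site. The lower bound is therefore Theorem 2 with $\gamma=(1-\epsilon)\rho^2/\mathcal E$.

For the upper bound, note that $\rho^2=o(\log n)$. Run SLRS with

$$1/\gamma=\left\lfloor\frac{\mathcal E}{(1+\epsilon/2)\rho^2}\right\rfloor,\qquad\omega=\sqrt\rho,\qquad c_*=\min(\lceil\log n\rceil,1/\gamma).$$

As $c_u\gamma\le1$, no round uses a site twice. Entries may be reused across rounds, because the proof of Theorem 1 needs no independence between them.

The strengths are at least $\sqrt{1+\epsilon/2}\,\rho$, and the value of $c_*$ matters only for (4). Here $S_*\ge\min(\rho\sqrt{\log n},\sqrt{\mathcal E})$, while $\xi=o(\sqrt{\log n})$ and $t_*\sim\sqrt{2\log n}$. So (4) holds. ∎

### Proof of Theorem 4(a)

A dyadic box has *shape* $j\in\{0,\dots,K-1\}^d$ if its sides are $2^{j_1},\dots,2^{j_d}$. Fix a power of two $\omega>2$ such that

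$$(1-2/\omega)^d(1+\epsilon)^2(d-1)>d-1+\epsilon .$$

*Marking.* Measure every site once. For a dyadic box $R$ of shape $j$, consider the boxes $J\supset R$ whose $i$th side, for every $i$, is shorter than $4\cdot2^{j_i}$ and has endpoints at multiples of $\max(1,2^{j_i}/\omega)$. Mark $R$ if the standardized sum over one such $J$ exceeds $\sqrt{2(d-1+\epsilon)\log K}$.

Under the null this has probability at most $p=(4\omega)^{2d}K^{-(d-1+\epsilon)}$. Add marks by independent coin tosses so that every null marking probability equals $p$.

A signal box $I$ contains a dyadic box $R_I$ whose sides exceed a quarter of those of $I$. One of the boxes $J$ associated with $R_I$ lies in $I$ and has volume at least $(1-2/\omega)^d|I|$. So if $I$ is above the boundary, $R_I$ is marked with probability tending to one.

*Linking.* Put $w=\lceil\log_2(64K^2/p)\rceil=O(\log K)$. Group the shapes into classes whose members differ by multiples of $(w,-w,0,\dots,0)$. There are at most $2wK^{d-1}$ classes. Each is a progression of at most $K$ shapes with a common volume $V$.

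Let $j,j'$ be consecutive shapes in a class. Each dyadic box of shape $j\vee j'$, the coordinatewise maximum, splits into $2^w$ boxes of shape $j$ and also into $2^w$ boxes of shape $j'$. Every box of the first kind meets every box of the second. Match as many marked boxes of the two kinds as possible.

These matchings partition the marked boxes of the class into chains. Along a chain the first sides are nested and increasing, the second sides are nested and decreasing, and the other sides coincide. Each chain therefore has a common site, and we choose one.

Marks on boxes of the same shape are independent when the boxes are at least seven positions apart. So under the null, both counts in a matching have mean $p2^w$ and variance at most $13p2^w$. A chain starts at a marked box with no predecessor. The expected number of chains in a class is thus at most

$$\frac{pn}V+K\,\frac{n}{2^wV}\cdot2\sqrt{13p2^w}\le\frac{2pn}V .$$

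*Testing.* We test the chosen sites by sequential thresholding, as in Malloy and Nowak (2014). At stage $u=1,\dots,\lceil2\log_2n\rceil$, take $uV$ new measurements at the site, and discard it if their sum is negative.

A null site costs at most $4V$ in expectation and survives with probability at most $n^{-2}$. There are at most $nK^d$ tests, so with probability tending to one no null site survives. The expected total cost under the null is at most

$$16wK^{d-1}pn=O(nK^{-\epsilon}\log K).$$

A signal changes $n^{o(1)}$ marks, and each change alters the number of chains by at most two. Only $n^{o(1)}$ tests occur at signal sites, and every test costs at most $n^{o(1)}$. So a signal adds $n^{o(1)}$ to the expected cost.

If $I$ is above the boundary, the site chosen for the chain through $R_I$ lies in $I$ and has $\mu^2V\ge4^{-d}\rho^2$. It is discarded with probability at most $\sum_ue^{-u\mu^2V/2}=o(1)$.

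*Recovery.* If no site survives, report nothing. Otherwise take one survivor, and measure every site within sup-distance $L$ of it $L^d\lceil\log n\rceil$ times. This costs $n^{o(1)}$. Flag the sites whose standardized sum exceeds $\sqrt{2\log n}$. Report the smallest box containing them, if it is nonempty and its sides are at most $L$.

With probability tending to one no null site is flagged. If $I$ is above the boundary, its sites have standardized means at least $\rho\sqrt{\log n}$, so all of them are flagged with probability tending to one. Finally, capping the follow-up at $nK^{-\epsilon/2}$ measurements changes the outcome with probability $o(1)$. ∎

### Proof of Theorem 4(b)

The covering argument behind (8) fails for crossing boxes. Instead we bound the rate at which any design can gather information about the true box.

Fix $0<\epsilon<1/3$ and put

$$S^2=\beta\rho^2,\qquad t=(1-\epsilon)\rho^2,\qquad\lambda=e^{t/2+t^{2/3}},\qquad g=\lceil\log^2K\rceil,\qquad h=\lfloor K/g^2\rfloor .$$

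Use only the shapes $g\cdot i$ with $i\in\{0,\dots,gh-1\}^d$. Divide them into $g^d$ cubical *groups* of $M=h^d$ shapes each. Every group is closed under coordinatewise minima. Write $R_j(x)$ for the dyadic box of shape $j$ containing $x$, and call the dyadic cubes of side $L$ *blocks*.

The prior $\Pi$ chooses a shape uniformly and then a dyadic box $R$ of that shape uniformly. The mean on $R$ is $\mu_R=S/\sqrt{|R|}$. Thus

$$\Pi(R)\mu_R^2=S^2/(ng^dM).\tag{11}$$

*Step 1: stopped likelihood ratios.* We may assume that exactly $m$ measurements are taken. Let the $v$th be the increment over $(v-1,v]$ of $dY_s=\theta_{x_s}ds+dW_s$, where $x_s$ is the site being measured. Let $N_s(R)$ be the time spent in $R$ up to time $s$.

Call $R$ *light* at time $s$ if $\mu_R^2N_s(R)<t$, and *heavy* if $N_s(R)\ge2^{g/4}|R|$. Time $s$ is *clean* for a group $G$ if no $R_j(x_s)$ with $j\in G$ is heavy. For $R$ with shape in $G$, define

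$$a_R(s)=\mu_R1\{x_s\in R,\ s\text{ clean for }G,\ s\le\sigma_R\},$$

$$\Lambda_R(s)=\exp\Big(\int_0^sa_R\,dY-\tfrac12\int_0^sa_R^2\Big).$$

Here $\sigma_R$ is the first time at which $R$ ceases to be light, $\Lambda_R$ reaches $\lambda$, or $s=m$. Let $P_R$ be the true law with signal $R$. Let $P'_R$ have density $\Lambda_R(m)\le\lambda$ with respect to the null law $P_0$. By Girsanov's theorem, $Y$ has drift $a_R$ under $P'_R$.

*Step 2: no site becomes much more promising than the others.* Fix $x$ and $G$. In this step, sums run over the boxes $R_j(x)$ with $j\in G$.

For two distinct such boxes, $R\cap R'$ has its shape in $G$ and has volume at most $2^{-g/2}\sqrt{|R||R'|}$. The product $a_Ra_{R'}$ vanishes outside this intersection, and also once the intersection is heavy. Hence

$$C_s:=\sum_{R\ne R'}\int_0^sa_Ra_{R'}\le M^2S^22^{-g/4}\le1 .$$

Put $\alpha=\epsilon/(\lambda t)$ and $v_R(s)=\int_0^sa_R^2\le t$, and define

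$$U_s=\alpha\sum_R\{1-\epsilon v_R(s)/t\}\Lambda_R(s).$$

Under $P_0$, the drift of $U$ is $-(\alpha\epsilon/t)\sum_R\Lambda_Ra_R^2$. Its quadratic variation grows at rate at most

$$\alpha^2\lambda\sum_R\Lambda_Ra_R^2+\alpha^2\lambda^2\sum_{R\ne R'}a_Ra_{R'}.$$

As $\alpha^2\lambda=\alpha\epsilon/t$ and $\alpha\lambda\le1$, Itô's formula shows that $e^{U_s-C_s}$ is a supermartingale. It starts at $e^{\alpha M}$. If $\sum_R\Lambda_R(s)>(1+3\epsilon)M$, then $U_s\ge(1+\epsilon)\alpha M$. By the maximal inequality, this happens at some time with probability at most

$$\exp\{1-\epsilon^2M/(\lambda t)\}=\exp\{-K^{1+\epsilon(d-1)-o(1)}\}.$$

Call a block *good* if this happens for none of its $2^{dK}$ sites and none of the groups. Since $d\ge2$, a union bound shows that each block is good with $P_0$-probability at least $1-e^{-K}$.

*Step 3: few groups contain both light and heavy boxes.* Call $G$ *mixed* at time $s$ if the boxes $R_j(x_s)$, $j\in G$, include a light one and a heavy one. Call $s$ *exceptional* if, for some shapes $j\le j'$ in the coordinatewise order, $R_j(x_s)$ is light and $R_{j'}(x_s)$ is heavy.

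The boxes of a given shape that ever become heavy have total volume at most $2^{-g/4}m$. The time spent in any box $R$ while it is light is at most $|R|/\beta$. The total exceptional time is therefore at most $K^{2d}2^{-g/4}m/\beta$.

At any other time, the positions of two mixed groups cannot differ by a nonzero multiple of $(1,\dots,1)$, since every shape in the lower group would lie below every shape in the upper group. So at most a fraction $d/g$ of the groups are mixed.

*Step 4: information about the true box.* Put

$$\tau_R=\int_0^{\sigma_R}\mu_R^21\{x_s\in R\}\,ds\le t .$$

Let $\tau_R^\circ$ be the part of this integral from times that are not clean for the group of $R$. By change of measure,

$$E'_R\tau_R=E_0\int_0^{\sigma_R}\Lambda_R(s)\mu_R^21\{x_s\in R\}\,ds,$$

and similarly for $\tau_R^\circ$. The event that the block of $R$ is not good contributes at most $\lambda te^{-K}=o(1)$. On good blocks we use (11) and sum first over the boxes containing $x_s$. This gives

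$$\sum_R\Pi(R)E'_R\tau_R\le(1+3\epsilon)S^2m/n+o(1).\tag{12}$$

A box is light before $\sigma_R$, so it contributes to $\tau_R^\circ$ only while its group is mixed. By Step 3 and $S^2=O(\log K)$,

$$\sum_R\Pi(R)E'_R\tau^\circ_R\le\frac{2S^2m}n\Big(\frac dg+\frac{K^{2d}2^{-g/4}}\beta\Big)+o(1)=o(1).\tag{13}$$

*Step 5: conclusion.* Let $F_B$ be the event that something is reported and that all reports meet block $B$. Then $\sum_BP_0(F_B)\le2^d$. For $R\subset B$, success implies

$$A_R=\{\tau_R=t\}\cup\{\Lambda_R(m)=\lambda\}\cup F_B .$$

This event is determined at time $\sigma_R$. Up to that time, the Kullback–Leibler divergence from $P'_R$ to $P_R$ is $E'_R\tau_R^\circ/2$. By (13) and Pinsker's inequality, the prior averages of $P_R(A_R)$ and $P'_R(A_R)$ differ by $o(1)$.

Under $P'_R$, the process $\log\Lambda_R-v_R/2$ is a continuous martingale with quadratic variation at most $t$. So $\Lambda_R$ reaches $\lambda$ with probability at most $e^{-t^{1/3}/2}=o(1)$. The prior average of $P'_R(F_B)$ is at most $\lambda2^dL^d/n=o(1)$.

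Markov's inequality and (12) now bound the average success probability by

$$\frac{(1+3\epsilon)\beta}{1-\epsilon}+o(1).$$

Letting $\epsilon\to0$ completes the proof. ∎
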